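\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calW}{\mathcal{W}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\ii}[1]{\{1,\ldots,#1\}}
\newcommand{\al}[1]{{\small\textsf{#1}}}

\title{The evaluation complexity of scale-independent algorithms\\
for nonconvex optimization in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An optimization algorithm is scale-independent if the points it generates do
not depend on the units chosen for the individual variables. For functions of
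$n$ variables with Lipschitz derivatives up to order $p$, it is shown that any
such algorithm needs, in the worst case, a multiple of $n\epsilon^{-2}$
evaluations to reduce the gradient norm to $\epsilon$, provided that $\epsilon$
is small and $n\ge\epsilon^{-18}$. This holds for every fixed $p$, even with
randomization and exact derivatives of all orders. The bound is attained by a
random coordinate search using the relative accuracy condition of Gould and
Toint (2021). Thus the scale independence of that condition cannot be extended
to their whole method without losing both its dimension-free complexity and its
gain from high-degree models. A lower bound of order
$n\min[n,\epsilon^{-(p+1)/p}]$ is also given for small $\epsilon$ and all
$n>300$. For second-order minimizers and small tolerances, no finite worst-case
bound exists, even with three variables.
\end{abstract}

\noindent\textbf{Keywords:} nonconvex optimization, evaluation complexity,
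lower bounds, variable scaling, inexact evaluations.

\section{Introduction: question, context, definitions}

This paper is about the cost of finding approximate critical points for
\begin{equation}\label{problem}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is smooth and possibly nonconvex. Adaptive regularization with Taylor
models of degree $p$ reaches a point where $\|\nabla f(x)\|\le\epsilon$ in
$\calO(\epsilon^{-(p+1)/p})$ evaluations, whatever the value of $n$
\cite{NP,BGMST}, and no method has a better dimension-free bound \cite{CDHS}.
Gould and Toint \cite{GT} obtain the same order with inexact evaluations, and
also treat minimizers of higher order. Their algorithm, \al{AR$qp$EDA2},
requires the exact and inexact Taylor decrements along a step $s$ to satisfy
\begin{equation}\label{relative}
|\overline{\Delta T}_{f,p}(x,s)-\Delta T_{f,p}(x,s)|
\le\omega\,\overline{\Delta T}_{f,p}(x,s)
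\end{equation}
for a fixed $\omega\in(0,1)$. The merit they claim for this condition is that
it is unaffected by a rescaling of the variables.

The rest of \al{AR$qp$EDA2} is affected, since steps are regularized in the
Euclidean norm. One may hope to repair this, for instance by reading suitable
scales off the derivatives as Newton's method does. We therefore ask how much
of the complexity bound can survive when \emph{the whole algorithm} is
independent of the scaling.

Given $p\ge1$ and $\lambda\in(0,1]$, let $\calF_p^n(\lambda)$ be the set of
infinitely differentiable, globally Lipschitz\footnote{The Lipschitz constant
of $f$ itself is left free. It is used in \cite{GT} only to bound the gradient
at the iterates, and \textbf{f.D} and \textbf{f.B} already give
$\|\nabla f(x)\|\le\sqrt2$ whenever $f(x)\le f(0)$.} functions on $\R^n$ such
that
\begin{description}
\item[f.D:] $\|\nabla^2f(x)\|\le1$ and $\|\nabla^jf(x)\|\le\lambda$ for
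  $3\le j\le p+1$ and all $x$;
\item[f.B:] $f(0)-\inf f\le1$.
\end{description}
Norms are Euclidean, or induced by the Euclidean norm, unless indicated
otherwise. The usual setting is $\lambda=1$. A small $\lambda$ describes
functions that are locally almost quadratic.

An \emph{algorithm} $\calA$ generates evaluation points $x_0=0,x_1,x_2,\ldots$
Each is a measurable function of a random seed and of the exact values of the
objective and of all its derivatives at the previous points. The algorithm may
depend on $n$, $p$, $\lambda$ and $\epsilon$. A \emph{scaling} is a positive
diagonal matrix $D$. If $\calA$ generates $\{y_k\}$ when applied to
$y\mapsto f(Dy)$, we set
\[
N_\epsilon(\calA,f,D)=\min\{k\mid\|\nabla f(Dy_k)\|\le\epsilon\}.
\]
The algorithm is \emph{scale-independent} if, for every $f$, the distribution
of $\{Dy_k\}$ does not depend on $D$. We then write $N_\epsilon(\calA,f)$. The
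test $\|\nabla f\|\le\epsilon$ does depend on the scaling, so we only ask the
algorithm to reach a point satisfying it, not to recognize one.

Our main result (Theorem~\ref{main}) is that, for every fixed $p$,
\begin{equation}\label{headline}
\inf_{\calA\ \text{scale-independent}}\ \sup_{f\in\calF_p^n(\lambda)}
\E\,N_\epsilon(\calA,f)=\Theta(n\epsilon^{-2})
\end{equation}
when $\epsilon$ is small and $n\ge\lambda^{-3}\epsilon^{-18}$. The upper bound
is attained by a method that uses one inexact partial derivative per iteration.
In this regime, scale independence thus costs a factor $n$ and also cancels the
benefit of higher derivatives and higher smoothness. For instance, if $p=2$ and
$\lambda=\epsilon^3$, cubic regularization needs only $\calO(1)$ evaluations
\cite{NP}, and yet (\ref{headline}) still applies. We also prove a lower bound
of order $n\min[n,\epsilon^{-(p+1)/p}]$ for $\lambda=1$, small $\epsilon$ and
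all $n>300$ (Theorem~\ref{moderate}). Finally, for small tolerances and $n=3$,
no finite bound exists if second-order points are sought, or if the algorithm
must be independent of all linear changes of variables (Theorem~\ref{none}).

The closest earlier results are the following. Cartis, Gould and Toint
\cite{CGT10,CGT17} show that one scale-independent method, Newton's, may need
$\epsilon^{-2}$ evaluations. Carmon, Duchi, Hinder and Sidford \cite{CDHS}
cover all randomized methods, also in a dimension polynomial in $1/\epsilon$,
with the lower bound $\epsilon^{-(p+1)/p}$. We follow their principle of a
function that is disclosed one stage at a time, and use their chain function
for Theorem~\ref{moderate}. For strongly convex problems, Kunstner, Portella,
Schmidt and Harvey \cite{KPSH} compete with the best diagonal preconditioner to
within a factor $\sqrt{2n}$, starting from a bounded set that contains it. A
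dimension-dependent price for linear invariance is known in online learning
\cite{LACL}.

Section~\ref{s-alg} gives the upper bound. Section~\ref{s-tools} prepares the
tools for the lower bounds, which are derived in Section~\ref{s-lower}. The
symbols $c_p$, $\epsilon_p$ and $\kappa_p$ denote positive constants that
depend only on $p$ and may differ from one theorem to another.

\section{The \textsf{RCS} algorithm}\label{s-alg}

The upper bound comes from a variant of random coordinate descent \cite{N12} in
which one prescribes the Taylor decrement instead of the stepsize.

\begin{center}
\fbox{\parbox{0.94\textwidth}{
\textbf{Algorithm 2.1: Random coordinate search (\al{RCS})}
\begin{description}
\item[Step 0: Initialisation.] Choose $\omega\in[0,1/10]$. Set $x=0$ and
  $\tau_0=\epsilon^2/(8n)$.
\item[Step 1: Choose a coordinate.] Draw $i$ uniformly from $\ii n$ and obtain
  $\bar g$ such that $|\bar g-\partial_if(x)|\le\omega|\bar g|$. If $\bar g=0$,
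  start a new iteration at Step~1.
\item[Step 2: Search.] For $\tau=\tau_0,2\tau_0,4\tau_0,\ldots$, set
  $s=-(\tau/\bar g)e_i$ and obtain values $\bar f(x)$ and $\bar f(x+s)$ with
  errors at most $\omega\tau$. The trial is successful if
  $\bar f(x)-\bar f(x+s)\ge\tau/2$. Stop at the first unsuccessful trial.
\item[Step 3: Update.] Replace $x$ by the last successful trial point, if there
  is one, and start a new iteration at Step~1.
\end{description}}}
\end{center}

\noindent Two features of this description deserve mention.
\begin{itemize}
\item The inexact first-order decrement along $s$ is $\tau$, and the condition
  in Step~1 is exactly (\ref{relative}) for a model of degree one. The accuracy
  required of $\bar f$ is also that of \cite{GT}.
\item A scaling $D$ multiplies the admissible values of $\bar g$ by $D_{ii}$
  and divides the step by $D_{ii}$. The trial points and the accuracy
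  requirements are therefore independent of the scaling.
\end{itemize}

\begin{theorem}\label{upper}
Suppose that $\|\nabla^2f(x)\|\le1$ for all $x$ and that \textbf{f.B} holds.
Then, for every $n$ and $\epsilon>0$, \al{RCS} reaches an iterate with
$\|\nabla f(x)\|\le\epsilon$ after at most $54n\epsilon^{-2}$ iterations and
$108n\epsilon^{-2}$ trial points, in expectation.
\end{theorem}

\begin{proof}
Let $g=\partial_if(x)$, so that $|g|\le1.1|\bar g|$. In Step~2,
\[
\bar f(x)-\bar f(x+s)\ge(1-3\omega)\tau-\frac{\tau^2}{2\bar g^2},
\]
and so the trial is successful if $\tau\le g^2/4$. Any successful trial
satisfies $f(x)-f(x+s)\ge0.3\tau$. If an iteration has $\ell\ge0$ successful
trials, then $2^\ell\tau_0>g^2/4$, and $f$ decreases by at least
\[
0.15(2^\ell-1)\tau_0\ge0.15\max\big[\ell\tau_0,\ g^2/4-\tau_0\big].
\]
This also holds when $\bar g=0$, since $g=0$ in that case. By \textbf{f.B},
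there are at most $1/(0.15\tau_0)\le54n\epsilon^{-2}$ successful trials in
total. While $\|\nabla f(x)\|>\epsilon$, the mean of $g^2/4$ over $i$ exceeds
$2\tau_0$, so the conditional expected decrease is at least $0.15\tau_0$.
Summing over iterations bounds their expected number by $1/(0.15\tau_0)$ as
well. Each iteration has at most one unsuccessful trial.
\end{proof}

\section{Tools for constructing slow examples}\label{s-tools}

Our examples depend very weakly on most of their variables. After rescaling,
these weak variables look like the significant ones, and a scale-independent
algorithm that moves one of them moves it by an enormous true distance. We use
this in two ways.

First, a significant variable, called a \emph{key}, is hidden among a multiple
of $n$ look-alikes. Moving a wrong one sends the algorithm to a remote region,
the \emph{trap}, where nothing can be learned about the keys. This produces the
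factor $n$.

Second, a few weak variables are mixed into a \emph{pool} of significant ones.
A step of apparent length $\epsilon$ in the pool then covers a long true
distance, over which the quadratic model of $f$ can change completely even
though the third derivative is tiny. This allows us to switch on new keys after
a decrease of only $\epsilon^2$, and produces the factor $\epsilon^{-2}$.

Throughout, $\varphi$ is a fixed smooth probability density supported in
$[-\frac12,\frac12]$.

\subsection{The trap}

The trap is a univariate function whose minimizer can only be located by a long
bisection, in the spirit of the logarithmic lower bound of \cite{CBS}. Given
$K\ge1$ and $\xi\in\{-1,1\}^K$, define
\[
r_\ell=4^{K-\ell},\qquad v_0=0,\qquad v_\ell=v_{\ell-1}+2\xi_\ell r_\ell,
\qquad I_\ell=[v_\ell-r_\ell,v_\ell+r_\ell]\qquad(\ell\le K).
\]
These intervals are nested. Let $g$ be the continuous function that equals
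$|v|$ outside $I_0$, equals $r_\ell$ at both ends of $I_\ell$, vanishes at
$v_K$, and is affine between consecutive points among these. Set
$g_1(v)=\max[|v|-r_0,0]$ and
\[
G(v)=\lambda^{-1}(g*\varphi)(\lambda v),\qquad
G_1(v)=\lambda^{-1}(g_1*\varphi)(\lambda v),\qquad G_0=G-G_1.
\]
Then $G_1\ge0$ does not depend on $\xi$, $G_1(0)=0$ and
$0\le G_0\le r_0/\lambda$.

\begin{lemma}\label{trap}
\begin{enumerate}
\item[(i)] For $1\le j\le p+1$, the $j$-th derivatives of $G_0$ and $G_1$ are
  $\calO(\lambda^{j-1})$, with constants depending only on $p$.
\item[(ii)] $|G'(v)|\ge3/5$ whenever $|\lambda v-v_K|\ge1$.
\item[(iii)] For fixed $v$, the sequence $\{G^{(j)}(v)\}_{j\ge0}$ takes at most
  $2K+2$ values as $\xi$ varies.
\end{enumerate}
\end{lemma}

\begin{proof}
The components of $I_{\ell-1}\setminus I_\ell$ have lengths $r_\ell$ and
$5r_\ell$, and $g$ varies by $3r_\ell$ on each. The slopes of $g$ thus lie in
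$[-3,-3/5]$ to the left of $v_K$ and in $[3/5,3]$ to its right. This gives (i)
and (ii).

The sequence in (iii) is determined by the restriction of $g$ to
$V=(\lambda v-1,\lambda v+1)$. If $V$ misses $I_0$, this restriction is fixed.
Otherwise let $\ell$ be the largest index for which $V$ meets $I_\ell$. The
$2^\ell$ possible intervals $I_\ell$ are at distance at least $2$ from one
another, so $v$ and $\ell$ determine $\xi_1,\ldots,\xi_\ell$. The restriction
is therefore determined by $\ell$ and, if $\ell<K$, by $\xi_{\ell+1}$.
\end{proof}

\subsection{Coupling a key to a pool}

Fix a smooth odd function $\psi_1$ such that $\psi_1(s)=s$ on $[-1,1]$,
$0\le\psi_1'\le1$, and $\psi_1'=0$ outside $[-2,2]$. Let
$\psi(s)=\psi_1(\lambda s)/\lambda$ and $\Psi(s)=\int_0^s\psi$. Then
$|\psi(s)|\le\min[|s|,2/\lambda]$ and $\Psi\ge\psi^2/2$. Moreover,
\begin{equation}\label{linear}
|\psi(s)|<1\quad\text{implies that}\quad\psi(s)=s\ \text{ and }\ \psi'(s)=1.
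\end{equation}
Given $\alpha\in(0,\frac12]$ and $\sigma\in[0,1]$, define, for $z\in\R^m$ and
$u\in\R$,
\[
\theta(z)=\frac1{\sqrt m}\sum_{i=1}^m\psi(z_i),\qquad
h(u,z)=2\Psi(u)-\psi(u)\big(\alpha+\psi(\theta(z))\big)
\]
and
\[
B_\sigma(z,u)=\sum_{i=1}^m\Psi(z_i)+\sigma h(u,z).
\]
Note that $h(0,z)=0$. The next result shows that, near a critical point, most
components of $z$ indicate whether $\sigma$ is $0$ or $1$, even if a few
partial derivatives are ignored. We let
\begin{equation}\label{gammaZ}
\gamma=\frac{\alpha}{100}\qquad\text{and}\qquad
Z=\Big[\frac{\alpha}{3\sqrt m},\frac{2\alpha}{3\sqrt m}\Big].
\end{equation}

\begin{lemma}\label{block}
\begin{enumerate}
\item[(i)] $B_\sigma\ge-\alpha^2/2$, and
  $\|\nabla^jB_\sigma\|=\calO(\lambda^{j-2})$ for $2\le j\le p+1$, with
  constants depending only on $p$.
\item[(ii)] Let $\sigma\in\{0,1\}$, $\zeta\in Z$ and $\calI\subset\ii m$ with
  $2|\calI|\le\lambda\gamma\sqrt m$. Suppose that the fraction of indices $i$
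  with $z_i>\zeta$ differs from $\sigma$ by at least $1/5$. Then the gradient
  of $B_\sigma$ with respect to $u$ and $z'=(z_i)_{i\notin\calI}$ has norm
  larger than $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\sum_i\Psi(z_i)\ge\theta^2/2$ and
$h\ge\psi(u)^2-|\psi(u)|(\alpha+|\theta|)\ge-(\alpha^2+\theta^2)/2$, which
gives the lower bound. If $\lambda=1$, then $\|\nabla\theta\|\le1$, and the
derivatives of order at least two of $\theta$ and of $\sum_i\Psi(z_i)$ are
diagonal tensors with bounded entries. The chain rule then bounds
$\nabla^jB_\sigma$ independently of $m$. For general $\lambda$,
$B_\sigma(z,u)$ is $\lambda^{-2}$ times the function with parameters $1$ and
$\lambda\alpha$, evaluated at $(\lambda z,\lambda u)$. This proves (i).

For (ii), suppose that the gradient has norm at most $\gamma$. We claim that
\begin{equation}\label{target}
\big\|z'-\sigma\alpha\mathbf 1/\sqrt m\big\|\le5\gamma,
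\end{equation}
where $\mathbf 1$ is a vector of ones. If $\sigma=0$, then
$\|\psi(z')\|\le\gamma$ (with $\psi$ applied componentwise), and (\ref{linear})
gives the claim. If $\sigma=1$, the partial derivatives are
\[
\psi(z_i)-\frac{\psi(u)\psi'(\theta)\psi'(z_i)}{\sqrt m}
\qquad\text{and}\qquad
2\psi(u)-\psi'(u)\big(\alpha+\psi(\theta)\big).
\]
The indices in $\calI$ contribute at most $\gamma$ to $|\theta|$. Hence
\[
\|\psi(z')\|\le|\psi(u)|+\gamma,\qquad|\theta|\le|\psi(u)|+2\gamma,\qquad
2|\psi(u)|\le\alpha+|\theta|+\gamma.
\]
It follows that $|\psi(u)|\le\alpha+3\gamma$, so (\ref{linear}) applies to $u$,
to $\theta$ and to every component of $z'$. Therefore
$\|z'-u\mathbf 1/\sqrt m\|\le\gamma$ and $|2u-\alpha-\theta|\le\gamma$. The
first inequality gives $|\theta-u|\le2\gamma+|u||\calI|/m\le3\gamma$. The
second then gives $|u-\alpha|\le4\gamma$, and (\ref{target}) follows.

By (\ref{target}), at most $225\gamma^2m/\alpha^2=0.0225m$ components of $z'$
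are at distance $\alpha/(3\sqrt m)$ or more from $\sigma\alpha/\sqrt m$. The
others exceed $\zeta$ if and only if $\sigma=1$. Since $|\calI|\le\gamma m$,
this contradicts the assumption on the fraction.
\end{proof}

\subsection{The switches}\label{s-switch}

We now decide when a key is switched on. The decision is based on a small
random sample of each pool. An algorithm may eventually learn this sample and
mislead it, so each level of the construction has fresh samples that stay
unseen until they are needed. This idea is borrowed from ``sketch switching''
in adversarially robust streaming \cite{BJWY}.

Given an integer $T\ge1$, let
\begin{equation}\label{params}
\begin{gathered}
\alpha=\frac1{\sqrt{10T}},\qquad\eta=\frac1{10T},\qquad
a=\lceil300T^2\log n\rceil,\\
m=\Big\lceil\Big(\frac{20Ta}{\lambda\gamma}\Big)^2\Big\rceil,\qquad
M=10Tm,\qquad\nu=\Big\lfloor\frac n{20}\Big\rfloor.
\end{gathered}
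\end{equation}
We assume that
\begin{equation}\label{large}
\nu\ge\max[300,2T]\qquad\text{and}\qquad(2M/\nu)^{10}\le1/\nu,
\end{equation}
which will be verified in the proof of Theorem~\ref{main}.

There are $T$ \emph{levels} $t$ and ten \emph{batches} $b$. Each batch has
$\nu$ \emph{candidates} $j$, and each pair $(t,b)$ has a pool of $m$ variables.
We draw the following objects independently.
\begin{itemize}
\item For each batch $b$, a uniformly random sequence $j_{1,b},\ldots,j_{T,b}$
  of distinct candidates. The $j_{t,b}$ are the \emph{keys} of level $t$. We
  set $J_{t,b}=\ii\nu\setminus\{j_{s,b}\mid s<t\}$.
\item For each $(t,b,j)$, a \emph{sample} $A_{t,b,j}$ of level $t$, which is a
  list of $a$ independent uniform elements of $\ii m$.
\end{itemize}
The \emph{sample of the key} $j_{t,b}$ is $A_{t,b,j_{t,b}}$. An index is
\emph{inert} if it occurs in the sample of some key. The set $\calI$ of inert
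indices satisfies $2|\calI|\le20Ta\le\lambda\gamma\sqrt m$, as required in
Lemma~\ref{block}.

A \emph{pattern} $\beta\in\{0,1\}^M$ consists of one vector
$\beta^{t,b}\in\{0,1\}^m$ per pool. We write $\av(\beta^{t,b})$ for the mean of
its entries and $\av_A(\beta^{t,b})$ for their mean over a sample $A$. The
sample is \emph{faithful} for $\beta$ if these means differ by at most $\eta$
in every pool. For a fixed pattern, Hoeffding's inequality \cite{H} gives
\begin{equation}\label{hoeffding}
\Pr[A\text{ is not faithful for }\beta]\le20T\exp(-2a\eta^2)\le n^{-5}.
\end{equation}

The \emph{switches} $\sigma_{t,b,j}(\beta)\in\{0,1\}$ are defined by induction
on $t$. Write $\sigma_{t,b}=\sigma_{t,b,j_{t,b}}$ for the switch of a key, and
let $\mu_t=\frac12-2t\eta$. With $A=A_{t,b,j}$, we set
$\sigma_{t,b,j}(\beta)=1$ if and only if
\begin{equation}\label{switch}
\av_A(\beta^{t,b})\le\tfrac12\qquad\text{and}\qquad
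\big|\av_A(\beta^{s,b'})-\sigma_{s,b'}(\beta)\big|\le\mu_t
\ \text{ for all }s<t\text{ and all }b'.
\end{equation}
In words, a switch is on when all earlier pools appear to have settled and its
own pool has not yet moved. By induction, \emph{the switches of the keys depend
only on entries of $\beta$ with inert indices}.

\begin{lemma}\label{switches}
Suppose that the sample of some key of level $t$ is faithful for $\beta$. Then
\begin{enumerate}
\item[(i)] $|\av(\beta^{s,b})-\sigma_{s,b}(\beta)|\ge1/5$ for some pool
  $(s,b)$;
\item[(ii)] every switch of level larger than $t$ whose sample is faithful for
  $\beta$ vanishes at $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ be the sample of that key. There is a pool $(s,b)$ with $s\le t$ such
that
\[
|\av_A(\beta^{s,b})-\sigma_{s,b}(\beta)|>\mu_t.
\]
This is clear if the second condition in (\ref{switch}) fails for the key. If
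that condition holds, the key's switch is decided by the first one, and the
difference is at least $\frac12$ for the key's own pool.

Replacing $\av_A$ by $\av$ leaves a difference larger than
$\mu_t-\eta\ge1/5$, which is (i). Replacing $A$ by another faithful sample
leaves a difference larger than $\mu_t-2\eta=\mu_{t+1}$. The second condition
in (\ref{switch}) therefore fails for every faithful sample of a later level.
\end{proof}

\section{Evaluation complexity for scale-independent algorithms}\label{s-lower}

We fix an arbitrary algorithm $\calA$ and construct a random pair $(f,D)$ for
which $N_\epsilon(\calA,f,D)$ is large. Scale independence is used only at the
very end, to remove $D$ from the conclusion.

\subsection{The objective function}

The algorithm sees the variables $y=(v,z,w)$. Here $v\in\R$, the vector
$z\in\R^M$ consists of the pools $z^{t,b}\in\R^m$, and $w\in\R^{10\nu}$ has one
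component $w_{b,j}$ per candidate. By (\ref{large}), there are fewer than $n$
of these variables. The objective does not depend on the remaining ones.

Independently of each other and of the keys and samples, draw $\xi$ uniformly
from $\{-1,1\}^K$ and $\zeta$ uniformly from $Z$. The pattern $\beta(z)$ has
entry $1$ where $z_i>\zeta$ and $0$ elsewhere. Given $\rho>0$, we call $y$
\emph{regular} if
\[
|\lambda v-v_K|\ge1\qquad\text{and}\qquad|z_i-\zeta|\ge\rho\ \text{ for all }i.
\]
We first show that irregular points can be made hard to find.

\begin{lemma}\label{regular}
For every $N$, there exist $K$ and $\rho$, depending only on $N$, $n$ and $Z$,
with the following property. Suppose that at most $N$ points are generated in
turn. Suppose that each is determined by randomness independent of
$(\xi,\zeta)$ and by the values of $\{G^{(j)}(v)\}_{j\ge0}$ and $\beta(z)$ at
the previous points. Then all are regular with probability at least $0.98$.
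\end{lemma}

\begin{proof}
Fix the independent randomness. At a given point, $\beta(z)$ takes at most
$n+1$ values as $\zeta$ varies. By Lemma~\ref{trap}(iii), all generated points
thus belong to a set that does not depend on $(\xi,\zeta)$ and has at most
$P=N[(2K+2)(n+1)]^N$ elements. The $2^K$ possible values of $v_K$ are at least
$4$ apart, so this set contains an irregular point with probability at most
$P2^{-K}+2\rho nP/|Z|$. As $P$ is polynomial in $K$, we may choose $K$ and then
$\rho$ so that each term is at most $0.01$.
\end{proof}

We set $N_0=\lfloor\nu/300\rfloor$ and fix $K$ and $\rho$ by applying this
lemma with $N=TN_0$. Let $\tilde\sigma_{t,b,j}(z)$ be obtained by convolving
$\sigma_{t,b,j}(\beta(z))$ with $\varphi(\cdot/\rho)/\rho$ in each coordinate.
This function is smooth and has values in $[0,1]$. Near a regular point it is
constant and equal to the unsmoothed switch. For a key, $\tilde\sigma_{t,b}$
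depends only on the \emph{inert variables}, that is, the $z_i^{s,b'}$ with
$i\in\calI$.

Next consider numbers $R,\Gamma,\Lambda\ge1$ and $d_1,\ldots,d_{T+1}$ such that
\begin{equation}\label{ladder}
d_1=1\qquad\text{and}\qquad d_{t+1}\ge\Gamma d_t\quad(1\le t\le T).
\end{equation}
The scaling $D$ multiplies the keys of level $t$ by $d_t$, the candidates that
are not keys by $d_{T+1}$, and the inert variables by $\Lambda$. It leaves all
other variables unchanged. We denote the scaled vector $w$ by $u$, and the
component of $u$ for the key $j_{t,b}$ by $u^{t,b}$.

Let $\chi:\R\to[0,1]$ be a fixed smooth function, equal to $1$ on $[-1,1]$ and
to $0$ outside $(-2,2)$. We define
\[
\Omega_i=\prod_{b,j}\chi\Big(\frac{u_{b,j}}{iR}\Big)\quad(i=1,2),\qquad
H=\sum_{t=1}^T\sum_{b=1}^{10}\sum_{j\in J_{t,b}}
\tilde\sigma_{t,b,j}(z)\,h(d_tw_{b,j},z^{t,b})
\]
and
\begin{equation}\label{F}
F(y)=\sum_{i=1}^M\Psi(z_i)+\Omega_2H+(1-\Omega_1)G_0(v)+G_1(v).
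\end{equation}
At level $t$, all candidates in $J_{t,b}$ enter $H$ with the same coefficient
$d_t$. In the scaled variables, only the term of the key is significant.

\begin{lemma}\label{class}
There exist $\kappa_p\ge1$, depending only on $p$, and nonrandom $R$, $\Gamma$
and $\Lambda$ such that the following holds for all values of the random data
and all $\{d_t\}$ satisfying (\ref{ladder}). The function
\[
f(x)=F(D^{-1}x)/\kappa_p
\]
belongs to $\calF_p^n(\lambda)$. Moreover,
$\|\nabla f(Dy)\|>\gamma/(2\kappa_p)$ whenever $y$ is regular and the sample of
some key is faithful for $\beta(z)$.
\end{lemma}

\begin{proof}
Separating the terms of the keys in $H$, we may write
\begin{equation}\label{split}
F=\sum_{t,b}B_{\Omega_2\tilde\sigma_{t,b}}(z^{t,b},u^{t,b})
+(1-\Omega_1)G_0(v)+G_1(v)+\Omega_2E.
\end{equation}
Here $E$ is a sum of at most $nT$ terms
$\tilde\sigma_{t,b,j}(z)h(\iota u_{b,j},z^{t,b})$, each with its own factor
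$\iota\in(0,1/\Gamma]$.

Define the \emph{frozen} derivatives by omitting $\Omega_2E$ from (\ref{split})
and treating $\Omega_1$, $\Omega_2$ and the inert variables as constants. The
$\tilde\sigma_{t,b}$ are then constant as well. The blocks $B$ and the trap
involve disjoint variables, so the norm of a frozen derivative of order $j\ge2$
is the largest of the norms for these summands. By Lemmas~\ref{trap}(i) and
\ref{block}(i), it is at most $(\kappa_p-1)\lambda^{j-2}$ for $2\le j\le p+1$
and a suitable $\kappa_p$.

The derivatives of $F(D^{-1}x)$ of orders $1$ to $p+1$ differ from the frozen
ones by three kinds of terms. In the estimates below, constants may depend on
$n$, $p$, $\lambda$, $K$ and $\rho$, but not on the point, the random data or
the $d_t$.

$\bullet$ Terms not involving $E$, in which $\Omega_1$ or $\Omega_2$ is
differentiated and no derivative is taken with respect to an inert variable. A
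derivative of order $i\ge1$ of $\Omega_1$ or $\Omega_2$ is $\calO(R^{-i})$ and
is supported in $\|u\|_\infty\le4R$. On that set $h=\calO(R)$, while $G_0$ and
the derivatives of $G_0$ and $h$ are $\calO(1)$. These terms are thus
$\calO(1/R)$, except for the first-order terms
$\tilde\sigma_{t,b}\,h\,\nabla\Omega_2$. The latter are bounded, and vanish
when $\|u\|_\infty\le2R$.

$\bullet$ Derivatives of $\Omega_2E$. Since $|\psi(s)|\le|s|$ and
$\Psi(s)\le s^2/2$, these terms and $\Omega_2E$ itself are $\calO(1/\Gamma)$
for fixed $R$.

$\bullet$ The remaining terms, which contain a derivative with respect to an
inert variable. Derivatives with respect to $(v,z,u)$ are bounded, so these
terms are $\calO(1/\Lambda)$ for fixed $R$.

We choose $R$, and then $\Gamma$ and $\Lambda$, so that $|\Omega_2E|\le\frac12$
and so that the total difference is at most $\lambda\gamma/2$. This is possible
everywhere for orders $2$ to $p+1$, and on the set $\|u\|_\infty\le2R$ for
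order $1$. Then \textbf{f.D} holds and $\nabla f$ is bounded. Also $F(0)=0$ and
$F\ge-5T\alpha^2-\frac12=-1$, which gives \textbf{f.B}.

Finally, let $y$ be as in the statement. If $\|u\|_\infty\ge2R$, then
$\Omega_1=0$ and $|\partial_vF|=|G'(v)|\ge3/5$ by Lemma~\ref{trap}(ii).
Otherwise $\Omega_2=1$, and Lemmas~\ref{switches}(i) and \ref{block}(ii) show
that the frozen gradient has norm larger than $\gamma$. In both cases
$\kappa_p\|\nabla f(Dy)\|>\gamma/2$.
\end{proof}

\subsection{The outcomes of a simulated run}\label{s-run}

To control what $\calA$ learns, we run it on simplified replies and later check
that they are, with high probability, the true ones. The constant factor
$1/\kappa_p$ is understood in all replies.

The simulated run has stages $t=1,\ldots,T$. When the algorithm presents a
point $y$ during stage $t$, let
\[
\calW_t(y)=\{(b,j)\mid j\in J_{t,b}\text{ and }w_{b,j}\ne0\}.
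\]
The point is \emph{lucky} if
\begin{description}
\item[L1:] $\calW_t(y)$ is nonempty and contains only keys of level $t$, or
\item[L2:] none of the ten keys of level $t$ has a sample that is faithful for
  $\beta(z)$.
\end{description}
A lucky point ends the stage without a reply, and is presented again in the
next stage, if there is one. Otherwise the reply consists of the value and all
derivatives at $y$ of
\begin{equation}\label{reply}
\sum_{i=1}^M\Psi(z_i)+G(v)\quad\text{if }\calW_t(y)\ne\emptyset,
\qquad\qquad F_t\quad\text{if }\calW_t(y)=\emptyset.
\end{equation}
The function $F_t$ is obtained from (\ref{F}) by three changes. Levels larger
than $t$ are deleted from $H$. Only the factors for keys of levels smaller than
$t$ are kept in $\Omega_1$ and $\Omega_2$. Each smoothed switch is replaced by
a constant, the value of the unsmoothed switch at the presented point.

A stage also ends once it has given $N_0$ replies, and it is then called
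\emph{complete}. At most $N_0$ points are presented in each stage.

Let $\calH_t$ consist of the seed of the algorithm, $\xi$, $\zeta$, the samples
of levels at most $t$, and the keys of levels smaller than $t$. Together with
$d_1,\ldots,d_t$, these data determine the first $t-1$ stages and the rule
(\ref{reply}) for stage $t$. They therefore determine the $N_0$ \emph{planned
points} of stage $t$, by which we mean the points that would be presented if
luck were ignored during that stage. The points actually presented form an
initial segment of the planned ones.

\begin{lemma}\label{complete}
For any choice of the $d_t$, at least $T/2$ stages are complete with
probability at least $0.96$.
\end{lemma}

\begin{proof}
Fix $t$. Call level $t$ \emph{good} if, for every batch $b$ and every pattern
$\beta$, fewer than $M$ of the samples $A_{t,b,1},\ldots,A_{t,b,\nu}$ are
unfaithful for $\beta$. By (\ref{hoeffding}) and a union bound over batches,
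patterns and sets of $M$ samples, this fails with probability at most
$10\cdot2^M(\nu n^{-5})^M\le1/n$.

Now condition on $\calH_t$, which determines whether level $t$ is good. The ten
keys $j_{t,b}$ are independent and uniform on the sets $J_{t,b}$, each of size
at least $\nu/2$. Consider a planned point $y$. For \textbf{L1} to hold, the
first element of $\calW_t(y)$ must be a key of level $t$, which has probability
at most $2/\nu$. If the level is good, \textbf{L2} has probability at most
$(2M/\nu)^{10}\le1/\nu$ by (\ref{large}).

Stage $t$ is thus incomplete with probability at most $3N_0/\nu+1/n\le0.02$.
The result follows by applying Markov's inequality to the number of incomplete
stages.
\end{proof}

It remains to choose the scales so that the simulation is truthful.

\begin{lemma}\label{truthful}
There exist nonrandom $d_1,\ldots,d_{T+1}$ satisfying (\ref{ladder}) such that,
with probability at least $0.96$, the following holds at every point $y$ that
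receives a reply. The reply gives the value and derivatives of $F$ at $y$, and
$\|\nabla f(Dy)\|>\gamma/(2\kappa_p)$.
\end{lemma}

\begin{proof}
We exclude three events.

$\bullet$ Some presented point is not regular. Luck and the replies depend on
$(\xi,\zeta)$ only through $\{G^{(j)}(v)\}_{j\ge0}$ and $\beta(z)$. By
Lemma~\ref{regular}, this event has probability at most $0.02$, whatever the
$d_t$.

$\bullet$ For some $t$, a sample of level larger than $t$ is unfaithful for the
pattern of a planned point of stage $t$. Such samples are independent of
$\calH_t$. By (\ref{hoeffding}), this event has probability at most
$(TN_0)(10T\nu)n^{-5}\le0.01$, whatever the $d_t$.

$\bullet$ For some $t$, a planned point of stage $t$ has a component with
$0<|w_{b,j}|\le4R/d_{t+1}$. The distribution of these planned points depends on
$d_1,\ldots,d_t$ but not on later scales, and the smallest modulus of their
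nonzero components is a positive random variable. We may therefore choose
$d_{t+1}\ge\Gamma d_t$, successively for $t=1,\ldots,T$, so that the
probability is at most $0.01/T$ for each $t$.

Suppose that none of these events occurs, and let $y$ receive a reply in stage
$t$. Since $y$ is regular and \textbf{L2} fails, Lemma~\ref{class} gives the
bound on the gradient.

If $\calW_t(y)\ne\emptyset$, then, because \textbf{L1} fails, this set contains
a candidate whose scale is at least $d_{t+1}$. Hence $\|u\|_\infty>4R$, so
$\Omega_1=\Omega_2=0$ near $y$, and $F$ coincides there with the first function
in (\ref{reply}).

If $\calW_t(y)=\emptyset$, the factors omitted from $\Omega_1$ and $\Omega_2$
equal one near $y$. By regularity, the smoothed switches are constant near $y$
and equal to the unsmoothed ones. Those of levels larger than $t$ vanish, by
Lemma~\ref{switches}(ii). Thus $F=F_t$ near $y$.
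\end{proof}

\subsection{The final complexity bound}

Only the number of levels is still to be chosen.

\begin{theorem}\label{main}
For every $p\ge1$, there exist $c_p>0$ and $\epsilon_p>0$ with the following
property. Suppose that
\[
0<\epsilon\le\epsilon_p,\qquad0<\lambda\le1\qquad\text{and}\qquad
n\ge\lambda^{-3}\epsilon^{-18}.
\]
Then, for every algorithm $\calA$, there exist $f\in\calF_p^n(\lambda)$ and a
scaling $D$ such that
\[
\Pr\big[N_\epsilon(\calA,f,D)\ge c_p\,n\epsilon^{-2}\big]\ge0.9.
\]
Consequently,
\[
0.9\,c_p\,n\epsilon^{-2}\ \le
\inf_{\calA\ \text{\rm scale-independent}}\ \sup_{f\in\calF_p^n(\lambda)}
\E\,N_\epsilon(\calA,f)\ \le\ 108\,n\epsilon^{-2}.
\]
\end{theorem}

\begin{proof}
With $\kappa_p$ from Lemma~\ref{class}, let
$T=\lfloor(640\kappa_p\epsilon)^{-2}\rfloor$. If $\epsilon_p$ is small, then
$1\le T\le\epsilon^{-2}$. By (\ref{gammaZ}) and (\ref{params}),
\[
\frac{\gamma}{2\kappa_p}=\frac1{200\kappa_p\sqrt{10T}}\ge\epsilon
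\qquad\text{and}\qquad
M=\calO(\lambda^{-2}T^8\log^2n)=\calO(n^{8/9}\log^2n),
\]
with absolute constants. Hence $T\le n^{1/9}$ and
$(2M/\nu)^{10}=\calO(n^{-10/9}\log^{20}n)$. Thus (\ref{large}) holds once $n$
exceeds an absolute constant, which we ensure by reducing $\epsilon_p$.

The conclusions of Lemmas~\ref{complete} and \ref{truthful} hold together with
probability at least $0.92$. When they do, induction on the replies shows that
the points receiving them are the first points generated by $\calA$ on
$y\mapsto f(Dy)$. There are at least $TN_0/2$ of these points, and each
satisfies $\|\nabla f(Dy)\|>\epsilon$. Therefore
\[
N_\epsilon(\calA,f,D)\ge TN_0/2\ge c_p\,n\epsilon^{-2}.
\]
The pair $(f,D)$ is independent of the seed, so this has probability at least
$0.9$ for some fixed realization of the pair.

If $\calA$ is scale-independent, $N_\epsilon(\calA,f,D)$ has the same
distribution as $N_\epsilon(\calA,f)$, which gives the lower bound on the
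expectation. The upper bound is Theorem~\ref{upper}.
\end{proof}

\subsection{Moderate dimensions}

The large dimension is needed only for the pools. Without them, the argument
still gives the factor $n$. We use the following result of
\cite[Section~4]{CDHS}, after subtracting the value at the origin from the
function constructed there. For every $T$, there is a bounded smooth function
$C_T:\R^T\to\R$ with bounded gradient such that
\begin{itemize}
\item $C_T(0)=0$ and $C_T\ge-12T$;
\item for each $j\ge2$, $\|\nabla^jC_T\|$ is bounded by a constant depending
  only on $j$;
\item if $U_t=\cdots=U_T=0$ for some $t\le T$, then $\|\nabla C_T(U)\|>1$, and
  near $U$ the function depends only on its first $t$ arguments.
\end{itemize}

\begin{theorem}\label{moderate}
For every $p\ge1$, there exist $c_p>0$ and $\epsilon_p>0$ such that the
following holds for $0<\epsilon\le\epsilon_p$ and $n>300$. For every algorithm
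$\calA$, there exist $f\in\calF_p^n(1)$ and a scaling $D$ such that, with
probability at least $0.9$,
\[
N_\epsilon(\calA,f,D)\ge c_p\,n\min\big[n,\epsilon^{-(p+1)/p}\big].
\]
\end{theorem}

\begin{proof}
We use $\lambda=1$, no pools or samples, and a single batch of $\nu=n-1$
candidates. For $r\in(0,1]$ to be chosen below, let
$T=\lfloor\min[\nu/2,r^{-(p+1)}/12]\rfloor$. The keys, the sets $J_t$, the
numbers $N_0$ and $K$, the scaling and the cutoffs are defined as before. Set
\[
U_t=d_t\sum_{j\in J_t}w_j,\qquad H=r^{p+1}C_T(U/r),\qquad
F=\Omega_2H+(1-\Omega_1)G_0(v)+G_1(v).
\]
Then $F(0)=0$ and $F\ge-1$.

Each $U_t$ is the scaled key $u^t$ plus a linear form in $u$ with coefficients
at most $1/\Gamma$. On $\|u\|_\infty\le4R$, the function $H$ and its
derivatives up to order $p+1$ are thus within $\calO(1/\Gamma)$ of those of
$r^{p+1}C_T(u^1/r,\ldots,u^T/r)$. Terms in which a cutoff is differentiated are
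$\calO(1/R)$, because $H$ and $G_0$ are bounded with bounded derivatives. As in
Lemma~\ref{class}, we may therefore choose $R$ and then $\Gamma$ so that
$f(x)=F(D^{-1}x)/\kappa_p$ belongs to $\calF_p^n(1)$, where $\kappa_p$ depends
only on $p$. We may also ensure that $\kappa_p\|\nabla f(Dy)\|>r^p/2$ at every
regular point where $u^T=0$ or $\|u\|_\infty\ge2R$. We take
$r=(2\kappa_p\epsilon)^{1/p}$, with $\epsilon_p$ small enough that $r\le1$ and
$T\ge1$.

Now perform the simulated run with \textbf{L1} as the only form of luck. In the
definition of $F_t$, replace $U_{t+1},\ldots,U_T$ by zero and shorten the
cutoffs as before. The forms $U_1,\ldots,U_t$ are determined by
$d_1,\ldots,d_t$ and the keys of levels smaller than $t$. The planned points
therefore have the same dependence as in Section~\ref{s-run}. A stage is
incomplete with probability at most $2N_0/\nu$, so the conclusion of
Lemma~\ref{complete} holds.

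Exclude the first and third events in the proof of Lemma~\ref{truthful}, and
let $y$ receive a reply in stage $t$. If $\calW_t(y)\ne\emptyset$, then
$\|u\|_\infty>4R$ and $F=G$ near $y$. If $\calW_t(y)=\emptyset$, then $u^T=0$
and $U_t=\cdots=U_T=0$, so $F=F_t$ near $y$. In both cases the reply is true
and $\|\nabla f(Dy)\|>\epsilon$. As in Theorem~\ref{main}, some fixed pair
$(f,D)$ then satisfies $N_\epsilon(\calA,f,D)\ge TN_0/2$ with probability at
least $0.9$.
\end{proof}

For $p=1$ and small $\epsilon$, this matches Theorem~\ref{upper} as soon as
$n\ge\epsilon^{-2}$.

\subsection{Higher-order minimizers and general changes of variables}

An $\epsilon$-approximate minimizer of order $q\ge2$ in the sense of \cite{GT}
is a point where, for each $j\le q$, the Taylor polynomial of degree $j$
decreases by at most $\epsilon_j\delta_j^j/j!$ on a ball of some radius
$\delta_j\in(0,1]$. In particular, $\|\nabla f\|\le\epsilon_1$ there, and no
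eigenvalue of $\nabla^2f$ is smaller than $-\epsilon_2$. For small tolerances,
part (i) below shows that no scale-independent algorithm has a finite
worst-case bound for reaching such points. Part (ii) gives the same conclusion
for $q=1$ if independence of all linear changes of variables is required.

\begin{theorem}\label{none}
For every $p\ge1$, there exists $\epsilon_p>0$ such that the following hold for
every algorithm on $\R^3$ and every integer $N$.
\begin{enumerate}
\item[(i)] There exist $f\in\calF_p^3(1)$ and a scaling $D$ such that, with
  probability at least $0.9$, each of the first $N$ points $Dy_k$ has gradient
  norm at least $\epsilon_p$ or a Hessian eigenvalue at most $-\epsilon_p$.
\item[(ii)] There exist $f\in\calF_p^3(1)$ and an invertible matrix $D$ such
  that, with probability at least $0.9$, each of the first $N$ points $Dy_k$
  has gradient norm at least $\epsilon_p$.
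\end{enumerate}
\end{theorem}

\begin{proof}
Take $\lambda=1$, $K$ from Lemma~\ref{regular} (without pools), and $R=4^K$.
Write $y=(v,w_1,w_2)$ and $Dy=(v,u_1,u_2)$, and let
\[
\kappa_pf=\chi\Big(\frac{u_1}{2R}\Big)H(u_1,u_2)
+\Big(1-\chi\Big(\frac{u_1}{R}\Big)\Big)G_0(v)+G_1(v),
\]
where $H=\psi(u_1)\psi(u_2)$ for (i) and $H=\psi(u_2)$ for (ii). Since
$0\le G_0\le R$, we have $f\in\calF_p^3(1)$ for some $\kappa_p$ depending only
on $p$.

For (i), let $u_1=dw_1$ and $u_2=w_2/d$. Simulate the algorithm with replies
taken from $w_1w_2+G_1(v)$ if $w_1=0$, and from $G(v)$ otherwise. This run does
not depend on $d$. For large $d$, with probability at least $0.97$, its first
$N$ points are regular and satisfy $|u_2|<1$ and either $u_1=0$ or $|u_1|>4R$.
All replies are then true. If $u_1=0$, the Hessian of $\kappa_pf$ has the
eigenvalue $-1$. Otherwise $\kappa_p\|\nabla f\|\ge3/5$.

For (ii), let $u_1=d(w_1-\tau w_2)$ and $u_2=w_2$, where $\tau$ is independent
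and uniform on $[0,1]$. Take the replies from $w_2+G_1(v)$ if $w=0$, and from
$G(v)$ otherwise. This run does not depend on $(d,\tau)$, so almost surely
$w_1\ne\tau w_2$ at each of its points with $w\ne0$. For large $d$, with
probability at least $0.97$, its first $N$ points are regular and satisfy
either $w=0$ or $|u_1|>4R$. All replies are then true, and
$\kappa_p\|\nabla f\|\ge3/5$ at each point.

In both cases we take $\epsilon_p=3/(5\kappa_p)$ and fix a suitable realization
of the random data.
\end{proof}

\section{Conclusions}

The accuracy condition (\ref{relative}) can be used inside a fully
scale-independent method, as \al{RCS} shows. The complexity bounds of
\al{AR$qp$EDA2} cannot be retained by any such method. For first-order points
in high dimension, the optimal order becomes $n\epsilon^{-2}$ for every model
degree. For minimizers of higher order and small tolerances, no finite bound
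remains.

These results have two limits. We do not claim that the requirement
$n\ge\epsilon^{-18}$ is close to necessary, and we have not determined the
optimal order for fixed $n$ as $\epsilon$ tends to zero. In addition, the
scalings in our proofs have enormous condition numbers. This makes no
difference to a scale-independent algorithm, which is then slow on the unscaled
function $f$ itself. It does leave room for methods that are only nearly
scale-independent, with bounds that grow slowly with the condition number of
$D$.

\end{document}
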